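\documentclass{article}
\usepackage[margin=70pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\Cc}{C_{\mathrm{comp}}}
\newcommand{\Cm}{C_{*}}

\title{A Sharp Lower Bound on Execution Costs\\ in Linear Equilibria of a Market Making Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perfect competition among market makers is usually regarded as the best case for their customers. This paper tests that view in Singh's dynamic auction model, where identical market makers with quadratic inventory costs submit affine demand schedules. For any publicly observed, square integrable order flow starting from a flat aggregate book, we find the exact range of execution costs over linear symmetric equilibria with bounded adapted slopes. The infimum is given by a pathwise hysteresis formula. It lies strictly below the competitive cost whenever the book shrinks with positive probability, and for some flows it is arbitrarily close to half of that cost. With three or more market makers, the closure of this range is exactly the set of limiting costs in discrete auction games with moving average flows. In those games the pure strategy equilibrium is unique when it exists, with no symmetry or Markov assumption.
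\end{abstract}

\section{Introduction}

A trader who builds a position and later unwinds it needs liquidity on both legs. Part of what she pays compensates market makers for holding inventory, and the rest is usually attributed to their market power. On this view the competitive cost is a floor, and a small number of market makers can only add to it.

Singh \cite{Si} gives a model in which both parts can be computed. Liquidity traders sell at an exogenous rate $\cN_t$, and $N$ market makers clear this flow in a continuous sequence of demand schedule auctions. Their aggregate book is $S_t=\int_0^t\cN_s\,ds$. For a particular Gaussian flow, Singh finds an equilibrium whose price, measured from fundamental value, has the Almgren--Chriss form \cite{AC}
\[
p_t=-\Gamma S_t-\Lambda\cN_t .
\]
He interprets departures from the competitive price as transfers to the market makers. His one period model supports this reading. When the order is known there is a continuum of symmetric equilibria, and the competitive cost is the infimum of their costs.

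This paper asks for the corresponding infimum in the dynamic model. We keep quotes symmetric and linear in inventory, but let their coefficients respond to public information, which includes the order flow. If $g$ is the inventory penalty and $\rho$ the discount rate, the competitive execution cost is
\[
\Cc=\frac gN\,\E\int_0^\infty e^{-\rho t}S_t^2\,dt .
\]
We show that the infimum over equilibria is instead
\[
\Cm=\frac gN\,\E\int_0^\infty e^{-\rho t}\Big(S_t^2-\frac12Y_t^2\Big)dt,
\qquad\text{where}\qquad
d(Y^2)=-d(S^2)-4Y\,|dS|,
\]
with $Y^2$ started and reflected at zero. The process $Y$ is computed path by path. It depends on the levels that the book has visited and on their order, but not on the speed of trading or on any parameter. The flow need only be square integrable. It need not be Gaussian, Markov or stationary.

The paper treats a model with finitely many auctions (Section 2) and the continuous time model (Section 3). There are three conclusions.

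Firstly, the competitive cost is not a floor. Unless $|S|$ is almost surely nondecreasing, some linear symmetric equilibrium is strictly cheaper than perfect competition (Theorem \ref{main}). This includes the flow in \cite{Si}. The reason is that market makers who expect to earn a markup on the unwind compete for inventory beforehand, and they can give away more than the markup is worth.

Secondly, the effect has a sharp universal limit. For every nonzero flow $\Cm>\frac12\Cc$, and the constant $\frac12$ cannot be improved (Proposition \ref{half}). Half of the competitive cost is exactly the market makers' inventory cost. Thus for some flows strategic market makers can lose almost all of the surplus that price takers would keep.

Finally, uncertainty about the next order does not eliminate these equilibria, although it eliminates all but one in a single auction. For $N\ge3$ we approximate the flow by finite auction games with moving average orders. Each such game has at most one pure strategy equilibrium in affine schedules. The limits of their costs fill exactly the interval $[\Cm,\infty)$ (Theorem \ref{limit}). We make no claim about nonlinear schedules, about punishment strategies in the infinite horizon game, or about markets where past flow is hidden.

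\subsection{Related Literature}

The closest work is on demand schedule auctions, on their dynamic versions, and on competition for future market power.

The demand schedule auction and its multiplicity of equilibria go back to Wilson \cite{Wi}. Klemperer and Meyer \cite{KM} and Kyle \cite{Ky} use random supply to determine the slopes. Bergemann, Heumann and Morris \cite{BHM} show in a static market that any degree of market power can arise as the unique equilibrium under nearly complete information. Our selection argument is in the same spirit. They vary private signals about values, whereas we vary what a small surprise in the order predicts about later orders.

Dynamic versions are studied in \cite{Va,RW,DZ,Fa}, and the backward induction in Section 2 is the standard method of that literature. Multiplicity is known there too. Vayanos \cite{Va} finds a continuum of equilibria when endowments are public and selects one by a perturbation. In \cite{CCLS} the temporary impact coefficient is a free constant. The nearest antecedent of our question is Choi, Larsen and Seppi \cite{CLS}. In a model with trading targets and reduced form price perceptions, they index equilibria by a deterministic impact function and show that the welfare maximizing one can differ from the competitive one. Here we minimize the customers' cost over adapted liquidity processes, for an arbitrary flow. The formula for $\Cm$, the criterion for $\Cm<\Cc$, the constant $\frac12$ and the matching limit theorem appear to be new.

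The idea that future market power sharpens present competition is familiar from switching costs \cite{Kl}, and a related effect arises with forward contracts \cite{AV}. In our setting inventory plays the role of market share.

\section{The Multi Period Model}

This section studies finitely many auctions, each with an uncertain order. The mechanism is already visible with two of them. Prices are measured from fundamental value and in time zero units, so that discounting is absorbed in the inventory penalties.

\subsection{The Model}

There are $N\ge3$ market makers and auctions $k=1,\dots,K$. In auction $k$ the liquidity traders sell $u_k$ shares, and we put $s_k=u_1+\dots+u_k$ and $s_0=0$. Each market maker submits a strictly decreasing affine demand schedule, and a uniform price $p_k$ clears the market. Market maker $n$ buys $q^n_k$ and then holds $X^n_k=X^n_{k-1}+q^n_k$. Initial inventories are constants with sum zero. Her payoff is
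\[
\E\sum_{k=1}^K\Big(-p_kq_k^n-\frac{g_k}2(X_k^n)^2\Big),
\]
where $g_k>0$ are constants. The \emph{execution cost} is $C=-\E\sum_kp_ku_k$.

Exogenous public information is a filtration $\cP_1\subset\dots\subset\cP_K$. We assume a \emph{moving average flow}
\begin{equation}\label{ma}
u_j=m_j+\eta_j+\sum_{k<j}h_{kj}\eta_k .
\end{equation}
Here $m_j$ is square integrable, $h_{kj}$ is bounded, and both are $\cP_j$ measurable. The surprises $\eta_k$ have mean zero and finite positive variance, and are independent of each other and of $\cP_K$. By Cholesky factorization, every nondegenerate Gaussian vector of orders has this form.

Before auction $k$ the market makers know $\cP_k$ and all earlier orders and schedules. After it they also know $\eta_k$. Write $\cG_k=\cP_k\vee\sigma(\eta_1,\dots,\eta_k)$. An \emph{equilibrium} is a pure strategy profile that is subgame perfect in the backward induction sense. That is, at each history the schedules are a Nash equilibrium of the current auction, given that the profile is followed afterwards. Strategies may be asymmetric and may depend on the whole history. Null sets of the exogenous variables are ignored.

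Put $G_k=g_k+\dots+g_K$ and $x^n_k=X^n_k-s_k/N$. Starting from $H_K=g_K$, define backwards
\begin{equation}\label{rec}
\begin{gathered}
H_k=g_k+\E[r_{k+1}^2H_{k+1}\mid\cP_k],\qquad r_k=\frac{\ell_k}{\ell_k+H_k},\\
(N-2)\ell_k=G_k+\E\Big[\sum_{j>k}(G_j+r_jH_j)h_{kj}\Bigm|\cP_k\Big],
\end{gathered}
\end{equation}
continuing for as long as $\ell_k>0$ almost surely. These variables are bounded.

\begin{thm}\label{finite}
Let $N\ge3$ and let the flow satisfy \eqref{ma}. An equilibrium exists if and only if $\ell_k>0$ almost surely for all $k$. It is then unique, and it satisfies $x^n_k=r_kx^n_{k-1}$ and
\begin{equation}\label{dprice}
p_k=U_k-\frac{\ell_k}Nu_k,\qquad
U_k:=-\frac1N\E\Big[\sum_{j\ge k}g_js_j+\sum_{j>k}r_jH_ju_j\Bigm|\cG_k\Big].
\end{equation}
Its execution cost is
\begin{equation}\label{dcost}
C=\frac1N\E\sum_{k=1}^K\big(g_ks_k^2+\ell_ku_k^2+r_kH_ku_ks_{k-1}\big).
\end{equation}
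\end{thm}

\begin{proof}
We use backward induction. The hypothesis is that, once auction $k$ has cleared, market maker $n$'s expected payoff from the penalty at $k$ and all later terms is
\begin{equation}\label{cont}
A_k+U_kx_k^n-\tfrac12H_k(x_k^n)^2,
\end{equation}
where $A_k$ is integrable and does not depend on play. This holds for $k=K$. Assume it for $k$, and fix a history before auction $k$. By \eqref{ma}, \eqref{rec} and independence, $U_k$ is affine in $\eta_k$ with slope $-(N-2)\ell_k/N$.

Let schedule $n$ have slope $-b_n$, and put $B=\sum_nb_n$. With the other schedules fixed, the price rises by $1/(B-b_n)$ for each share that $n$ buys. Her choice of schedule is equivalent to a choice of purchase $\alpha+\theta\eta_k$ with $(\alpha,\theta)\in\mathbb R\times(0,1)$. Her payoff is concave in the purchase, with derivative
\begin{equation}\label{dfoc}
U_k-H_kx^n_k-p_k-\frac{q^n_k}{B-b_n}.
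\end{equation}
This expression is affine in $\eta_k$, and the first order conditions in $\alpha$ and $\theta$ make it orthogonal to $1$ and $\eta_k$. So the schedules are a Nash equilibrium exactly when \eqref{dfoc} vanishes identically for every $n$.

The coefficient of $\eta_k$ in \eqref{dfoc} is
\[
-\frac{(N-2)\ell_k}N-H_k\Big(\frac{b_n}B-\frac1N\Big)+\frac1B-\frac{b_n}{B(B-b_n)} .
\]
For fixed $B$ it is strictly decreasing in $b_n\in(0,B)$, so all $b_n$ have a common value $b$. It then vanishes exactly when $1/((N-1)b)=\ell_k$, which requires $\ell_k>0$. Averaging \eqref{dfoc} over $n$ gives \eqref{dprice}. Subtracting the average gives $H_kx^n_k+\ell_k(x^n_k-x^n_{k-1})=0$, that is,
\[
q^n_k=u_k/N-(1-r_k)x^n_{k-1}.
\]
Conversely, let $\ell_k>0$. As $\eta_k$ ranges over $\mathbb R$, these formulas for $(p_k,q^n_k)$ trace out a schedule of slope $-1/((N-1)\ell_k)$. These schedules clear the market and make \eqref{dfoc} vanish.

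Now add $-p_kq^n_k$ to \eqref{cont} and use $(1-r_k)\ell_k=r_kH_k$. Up to a term that does not depend on play, the result is
\[
\Big(U_k-\frac{r_kH_ku_k}N\Big)x^n_{k-1}-\frac12r_k^2H_k(x^n_{k-1})^2 .
\]
Conditioning on $\cG_{k-1}$ and subtracting $\frac12g_{k-1}(s_{k-1}/N+x^n_{k-1})^2$ gives \eqref{cont} for $k-1$. Finally, \eqref{dcost} follows by multiplying \eqref{dprice} by $-u_k$ and exchanging the order of summation.
\end{proof}

The variances of the surprises do not appear in \eqref{rec}. Arbitrarily small surprises can therefore set the liquidity of every auction but the last.

\begin{prop}\label{select}
For $k<K$ let $r_k$ be $\cP_k$ measurable, with values in a fixed compact subset of $(0,1)$, and let $r_K=1/(N-1)$. There are bounded coefficients $h_{kj}$ for which the game has a unique equilibrium with these values of $r_k$, whatever the $m_k$ and the surprises may be.
\end{prop}

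\begin{proof}
Define $H_k$ by the first equation in \eqref{rec}, and put $\ell_k=r_kH_k/(1-r_k)$. Take
\[
h_{k,k+1}=\frac{(N-2)\ell_k-G_k}{G_{k+1}+r_{k+1}H_{k+1}}
\]
and set the other coefficients to zero. Then all of \eqref{rec} holds.
\end{proof}

\subsection{Discussion}

Price taking market makers would set $p_k=-\frac1N\E[\sum_{j\ge k}g_js_j\mid\cG_k]$. The first term in \eqref{dcost} is therefore the competitive cost. The second is the usual markup. The third has no one period counterpart, and it is negative when the order runs against the existing book.

The third term can dominate the second. Take $N=3$, $K=2$, $g_1=1$, $g_2=4$ and
\[
u_1=4+\eta_1,\qquad u_2=-1-\tfrac45\eta_1+\eta_2 .
\]
Then $\ell_2=H_2=4$, $r_2=\frac12$ and $\ell_1=\frac15$. The cost in the unique equilibrium, less the competitive cost, is
\[
\tfrac13\Big(-\tfrac45+\tfrac{29}{25}\operatorname{Var}\eta_1+4\operatorname{Var}\eta_2\Big),
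\]
which is negative when both variances are at most $0.15$. On average, the liquidity traders pay $\frac43$ above the competitive price for the share they buy back. But a market maker who enters the second auction with more inventory makes more of these profitable sales. She bids accordingly in the first auction, where the liquidity traders receive $\frac25$ above the competitive price on each of four shares.

\section{The Dynamic Model}

We now pass to continuous time, where the largest possible saving has a simple form. This section states the model and the results. The proofs are in Section 4, and Section 5 works out examples.

\subsection{The Model}

Fix a filtered probability space satisfying the usual conditions, and write $\E_t$ for conditional expectation at time $t$. Fix $\rho,g>0$ and $N\ge2$. Put
\[
\langle f,f'\rangle=\E\int_0^\infty e^{-\rho t}f_tf'_t\,dt,\qquad \|f\|^2=\langle f,f\rangle .
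\]
Let $\bL$ be the space of progressively measurable processes of finite norm, identified when they agree $dt\otimes d\mathbb P$ almost everywhere. The operators
\[
(If)_t=\int_0^tf_s\,ds,\qquad (I^*f)_t=\E_t\int_t^\infty e^{-\rho(s-t)}f_s\,ds
\]
are bounded on $\bL$ by Young's inequality, and they are adjoint to each other.

The liquidity traders sell at an exogenous rate $\cN\in\bL$ with $\cN\ne0$, and $S=I\cN$. Market maker $n$ buys at rate $q^n$ and holds $X^n=X^n_0+Iq^n$. The initial inventories are constants with sum zero, and the market clears when $\sum_nq^n=\cN$. Her payoff is
\begin{equation}\label{payoff}
-\langle p,q^n\rangle-\frac g2\|X^n\|^2 .
\end{equation}
Up to an additive constant, this is the objective in \cite{Si}. In the notation used there, $g=\gamma\sigma_D^2$ and our price is measured from the fundamental value $D_t+\mu/\rho$.

The execution cost is $C=-\langle p,\cN\rangle$. A price taker is willing to hold $S/N$ exactly when $p=-\frac gNI^*S$. This is the competitive price of \cite[Proposition 5.4]{Si} at the same aggregate risk aversion, and its cost is $\Cc=\frac gN\|S\|^2$.

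\subsection{Equilibrium Concept}

\begin{defn}
A \textbf{linear symmetric profile} is a triple of progressively measurable processes $(a,\lambda,\xi)$ such that $\lambda>0$, the processes $a$, $\lambda$ and $1/\lambda$ are bounded, and $\xi\in\bL$. Under this profile, market maker $n$ offers at time $t$ to buy at rate $q$ for the price $\xi_t+a_tX^n_t-\lambda_tq$.
\end{defn}

The coefficients do not depend on play. In particular, the rivals of a deviating market maker continue to see the true flow, as they do in \cite[Proposition 4.2]{Si}. Their quotes react to the deviation through their own inventories. Put
\[
\kappa=-\frac a\lambda,\qquad \ell=\frac\lambda{N-1},\qquad P=\xi+\frac{aS-\lambda\cN}N .
\]
Averaging the rivals' schedules shows that a market maker with trading rate $q$ and inventory $X$ faces the price
\begin{equation}\label{resid}
p=P+\ell\Big(q-\frac\cN N+\kappa\Big(X-\frac SN\Big)\Big).
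\end{equation}
She can obtain any $q\in\bL$ by submitting a decreasing line through the corresponding point on this curve. If she follows the profile, then
\begin{equation}\label{path}
p=P,\qquad q=\frac\cN N-\kappa\Big(X-\frac SN\Big).
\end{equation}
Thus $\kappa$ is the rate at which the market makers even out their inventories.

\begin{defn}
A linear symmetric profile is a \textbf{linear symmetric equilibrium} if, for every initial inventory $X_0\in\mathbb R$, the rate in \eqref{path} belongs to $\bL$ and maximizes \eqref{payoff} over $\bL$ when the price is \eqref{resid}.
\end{defn}

Singh's class is the case where $a$ and $\lambda$ are constant and $\xi_t$ is a fixed affine function of $D_t$ and $S_t$.

\subsection{Equilibrium Characterization}

Let $\cK$ be the set of positive progressively measurable processes that are bounded and bounded away from zero. For $\kappa\in\cK$ define
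\begin{equation}\label{H}
H_t=g\,\E_t\int_t^\infty\exp\Big(-\int_t^s(\rho+2\kappa_v)\,dv\Big)ds .
\end{equation}

\begin{prop}\label{all}
The map $(a,\lambda,\xi)\mapsto\kappa$ is a bijection from the linear symmetric equilibria onto $\cK$, up to null sets. The equilibrium corresponding to $\kappa$ has $\ell=H/\kappa$ and price
\begin{equation}\label{price}
p=-\frac1N\big(\ell\cN+I^*(gS+H\cN)\big).
\end{equation}
\end{prop}

We write $C(\kappa)$ for the execution cost in this equilibrium.

\begin{defn}\label{rebate}
Let $S$ be a locally absolutely continuous path with $S_0=0$ and locally square integrable derivative $\cN$. Its \textbf{rebate path} is the function $Y\ge0$ such that $Y_0=0$, $Y^2$ is locally absolutely continuous, and
\begin{equation}\label{Y}
\frac d{dt}Y_t^2\ge-2S_t\cN_t-4Y_t|\cN_t|\quad\text{a.e., with equality a.e.\ on }\{Y>0\}.
\end{equation}
\end{defn}

Lemma \ref{greedy} shows that $Y$ exists, is unique and is adapted.

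\begin{thm}\label{main}
Let $N\ge2$, let $\cN\in\bL$ be nonzero, and let $Y$ be the rebate path of $S=I\cN$. The execution costs of the linear symmetric equilibria form the open interval $(\Cm,\infty)$, where
\[
\Cm=\frac gN\Big(\|S\|^2-\frac12\|Y\|^2\Big).
\]
Moreover $\frac12\Cc<\Cm\le\Cc$, and $\Cm=\Cc$ if and only if $|S|$ is almost surely nondecreasing.
\end{thm}

To compare with Section 2, say that a finite game has \emph{mesh} $\Delta$ if $g_k=g\int_{k\Delta}^{(k+1)\Delta}e^{-\rho t}dt$. Its interpolated flow $\cN^\Delta$ equals $u_k/\Delta$ on $T_k=((k-1)\Delta,k\Delta]$ and is zero after $K\Delta$. A sequence of such games, defined on an extension of the probability space, \emph{approximates} $\cN$ if
\[
\Delta\to0,\qquad K\Delta\to\infty,\qquad\|\cN^\Delta-\cN\|\to0 .
\]
The public filtration and the coefficients in \eqref{ma} may vary freely along the sequence.

\begin{thm}\label{limit}
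Let $N\ge3$ and let $\cN\in\bL$ be nonzero. Consider the sequences of finite games with moving average flows that approximate $\cN$ and in which every game has an equilibrium, necessarily unique. A real number $c$ is the limit of the execution costs along some such sequence if and only if $c\ge\Cm$.
\end{thm}

\section{Proofs of Theorems \ref{main} and \ref{limit}}

The difficulty in minimizing $C(\kappa)$ is that today's price depends, through $H$, on expectations of all future liquidity. The following identity moves that dependence onto the past. Let $\kappa\in\cK$, let $f$ be progressively measurable with $\langle1,|f|\rangle<\infty$, and let $\dot F+2\kappa F=f$ with $F_0=0$. Then
\begin{equation}\label{fub}
\langle H,f\rangle=g\,\E\int_0^\infty e^{-\rho s}\int_0^se^{-2\int_t^s\kappa}f_t\,dt\,ds=g\langle1,F\rangle
\end{equation}
by \eqref{H} and Fubini's theorem.

\begin{proof}[Proof of Proposition \ref{all}]
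Fix a profile, and put $W=\ell\kappa$ and $\cE_t=\exp(-\int_0^t\kappa)$. Along \eqref{path},
\[
X=S/N+X_0\cE,\qquad q=\cN/N-X_0\kappa\cE .
\]
These rates belong to $\bL$ for all $X_0$ exactly when $\kappa\cE\in\bL$. Assume this, so that also $\cE=1-I(\kappa\cE)\in\bL$. Replace $q$ by $q+w$, where $w\in\bL$, and put $y=Iw$. By \eqref{resid}, the payoff changes by
\[
-\big\langle w,\;P+\ell q+I^*(Wq+gX)\big\rangle-Q(w),\qquad
Q(w):=\langle w,\ell w+Wy\rangle+\frac g2\|y\|^2 .
\]
The linear term vanishes for all $w$ and $X_0$ if and only if
\begin{equation}\label{foc}
P=-\frac1N\big(\ell\cN+I^*(gS+W\cN)\big),\qquad W\cE=I^*\big((g-\kappa W)\cE\big).
\end{equation}
So the profile is an equilibrium exactly when $\kappa\cE\in\bL$, \eqref{foc} holds and $Q\ge0$.

Suppose it is an equilibrium. The second equation in \eqref{foc} provides a bounded c\`adl\`ag version of $W$ for which
\[
L_t=e^{-\rho t}W_t\cE_t+\int_0^te^{-\rho s}(g-\kappa_sW_s)\cE_s\,ds
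\]
is a martingale. The product rule gives $d(e^{-\rho t}W_t\cE_t^2)=\cE_t\,dL_t-ge^{-\rho t}\cE_t^2\,dt$. Hence $e^{-\rho t}W_t\cE^2_t+g\int_0^te^{-\rho s}\cE_s^2\,ds$ is a local martingale. It is bounded on bounded time intervals, so it is a martingale. Since $\cE\in\bL$, there are times $T\to\infty$ along which $e^{-\rho T}\E\cE_T^2\to0$. Passing to the limit shows that $W$ equals the right side of \eqref{H}. In particular $W\ge g/(\rho+2\|\kappa\|_\infty)$, so $\kappa=W/\ell$ belongs to $\cK$. Now $\kappa$ determines $W=H$, $\ell$ and $P$, and hence the whole profile.

Conversely, take $\kappa\in\cK$. Then $H$ is bounded and bounded away from zero, so $\ell=H/\kappa$ and \eqref{price} define a profile with $W=H$ and $\kappa\cE\in\bL$. Since $\int_t^s\kappa/\cE=1/\cE_s-1/\cE_t$, Fubini's theorem gives
\[
I^*(\kappa H\cE)_t=g\,\E_t\int_t^\infty e^{-\rho(s-t)}\cE_s^2\Big(\frac1{\cE_s}-\frac1{\cE_t}\Big)ds=g(I^*\cE)_t-H_t\cE_t .
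\]
Thus \eqref{foc} holds. Applying \eqref{fub} to $F=y^2$ gives $\frac g2\|y\|^2=\langle H,yw+\kappa y^2\rangle$. Therefore $Q(w)=\langle\ell,(w+\kappa y)^2\rangle\ge0$.
\end{proof}

Pair \eqref{price} with $-\cN$ and apply \eqref{fub}. This gives
\begin{equation}\label{cost}
C(\kappa)=\Cc+\frac1N\Big\langle H,\frac{\cN^2}\kappa+S\cN\Big\rangle=\Cc-\frac g{2N}\langle1,Z^\kappa\rangle,
\end{equation}
where $Z^\kappa$ solves, path by path,
\begin{equation}\label{Z}
\dot Z^\kappa=-2\kappa Z^\kappa-\frac{2\cN^2}\kappa-2S\cN,\qquad Z^\kappa_0=0 .
\end{equation}
The next lemma shows that $Z^\kappa$ can be maximized at all times at once, without forecasting.

\begin{lem}\label{greedy}
Let $S$ be a path as in Definition \ref{rebate}.
\begin{enumerate}
\item The rebate path exists, is unique, and satisfies $Y\le|S|$.
\item $Z^\kappa\le Y^2$ for every measurable $\kappa$ with values in a compact subset of $(0,\infty)$.
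\item There are functions $\kappa^i$ with values in $[1/i,i]$, for $i=1,2,\dots$, such that $Z^{\kappa^i}_t\uparrow Y_t^2$ for every $t$. If $\cN$ is a progressively measurable process, then so are $\kappa^i$ and $Y$.
\item If $\bar S$ is another path, with derivative $\bar\cN$ and rebate path $\bar Y$, then
\begin{equation}\label{stab}
\bar Y_t^2-Y_t^2\le\int_0^t\big(2|\bar S\bar\cN-S\cN|+4Y|\bar\cN-\cN|\big)ds .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Take any solutions $Y$ and $\bar Y$ of \eqref{Y} for the two paths. On $\{\bar Y>Y\}$ we have equality in \eqref{Y} for $\bar Y$. So on this set the derivative of $\bar Y^2-Y^2$ is at most the integrand in \eqref{stab}. Integrating the derivative of $(\bar Y^2-Y^2)^+$ proves \eqref{stab}, and taking $\bar S=S$ proves uniqueness.

Next, \eqref{Z} gives
\[
\frac d{dt}(S^2-Z^\kappa)=-2\kappa(S^2-Z^\kappa)+\frac2\kappa(\cN+\kappa S)^2,
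\]
so $Z^\kappa\le S^2$. Define
\[
F_i(t,z)=-2S_t\cN_t-2\min_{1/i\le v\le i}\Big(vz+\frac{\cN_t^2}v\Big).
\]
This function is decreasing and $2i$-Lipschitz in $z$, and locally integrable in $t$. Picard iteration gives a unique solution of $\dot Z^i=F_i(t,Z^i)$ with $Z^i_0=0$, and this solution is adapted. Let $\kappa^i$ be the minimizer along the solution. Explicitly, it is $|\cN|/\sqrt{Z^i}$ truncated to $[1/i,i]$ when $Z^i>0$, and it is $i$ otherwise. Then $Z^i=Z^{\kappa^i}$. By comparison for scalar equations, $Z^\kappa\le Z^i$ whenever $\kappa$ takes values in $[1/i,i]$. Hence $Z^i$ increases to a limit $Z\le S^2$ that dominates every $Z^\kappa$.

It remains to show that $Z\ge0$ and that $\sqrt Z$ is a rebate path. For the constant control $\kappa=i$,
\[
Z^\kappa_t=-2\int_0^te^{-2i(t-s)}\big(\cN_s^2/i+S_s\cN_s\big)ds\longrightarrow0\qquad(i\to\infty).
\]
So $Z\ge0$, and $\zeta^i:=(Z^i)^+$ increases to $Z$. At $z=\zeta^i$ the minimum in $F_i$ is at least $2|\cN|\sqrt{\zeta^i}$. For each fixed $v>0$ it is eventually at most $vZ+\cN^2/v$, and for $v=1$ this holds for all $i$. Therefore
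\[
F_i(t,\zeta^i_t)\to-2S_t\cN_t-4|\cN_t|\sqrt{Z_t},\qquad |F_i(t,\zeta^i_t)|\le3(S_t^2+\cN_t^2).
\]
Since $\dot\zeta^i=F_i(t,\zeta^i)\mathbf 1_{\{Z^i>0\}}$ almost everywhere, the bound shows that $Z$ is locally absolutely continuous. Since $F_i$ is decreasing,
\[
Z^i_t-Z^i_s\ge\int_s^tF_i(v,\zeta^i_v)\,dv .
\]
If $Z>0$ on $[s,t]$, then Dini's theorem gives $Z^i>0$ there for large $i$, and equality holds. Dominated convergence now yields both parts of \eqref{Y} for $Y=\sqrt Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{cost} and Lemma \ref{greedy}, $C(\kappa)\ge\Cm$ for all $\kappa\in\cK$. Also $C(\kappa^i)\downarrow\Cm$ by monotone convergence, since $Z^{\kappa^1}$ is integrable.

The infimum is not attained. If it were, continuity would give $Z^\kappa_t=Y_t^2\ge0$ for all $t$, almost surely. Take a path on which $t_0=\inf\{t:S_t\ne0\}$ is finite. For $t>t_0$ we have $\int_{t_0}^t\cN^2>0$ and $\int_{t_0}^t|S\cN|\le(t-t_0)\int_{t_0}^t\cN^2$. If $\kappa\le\bar\kappa$, then \eqref{Z} gives
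\[
-\frac12Z^\kappa_t\ge\Big(\frac{e^{-2\bar\kappa(t-t_0)}}{\bar\kappa}-(t-t_0)\Big)\int_{t_0}^t\cN_s^2\,ds .
\]
The right side is positive for $t$ just above $t_0$, a contradiction.

The set $\cK$ is convex, and $C$ is continuous along its line segments by \eqref{H}, \eqref{cost} and dominated convergence. So the costs form an interval. For constant $\kappa$ we have $H=g/(\rho+2\kappa)$. Since $\langle S,\cN\rangle=\frac\rho2\|S\|^2$,
\begin{equation}\label{const}
C(\kappa)=\Cc+\frac g{N(\rho+2\kappa)}\Big(\frac{\|\cN\|^2}\kappa+\frac\rho2\|S\|^2\Big).
\end{equation}
This tends to infinity as $\kappa\to0$, so the interval is $(\Cm,\infty)$.

By \eqref{Y}, $Y$ vanishes identically exactly when $S\cN\ge0$ almost everywhere, that is, when $|S|$ is nondecreasing. Finally, $Y\le|S|$ gives $\Cm\ge\frac12\Cc$. Equality would force $Y=|S|$. Then \eqref{Y} would give $S\cN=-|S\cN|$ almost everywhere, so $S^2$ would be nonincreasing and $S$ would vanish.
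\end{proof}

\begin{proof}[Proof of Theorem \ref{limit}]
Consider any finite game of mesh $\Delta$ that has an equilibrium. Iterating \eqref{rec} and using independence,
\[
H_k=\E\Big[\sum_{j\ge k}g_j\,r_{k+1}^2\cdots r_j^2\Bigm|\cG_k\Big].
\]
Substitute this and $\ell_k=r_kH_k/(1-r_k)$ in \eqref{dcost}. With $j=\lfloor t/\Delta\rfloor$, we obtain
\begin{equation}\label{dcost2}
C=\frac gN\E\int_0^{(K+1)\Delta}e^{-\rho t}\Big(s_j^2-\frac12z_j\Big)dt,
\end{equation}
where $z_0=0$ and
\begin{equation}\label{z}
z_k=r_k^2z_{k-1}-2r_ku_k\Big(s_{k-1}+\frac{u_k}{1-r_k}\Big).
\end{equation}

This recursion is an exact instance of \eqref{Z}. Let $S^\Delta$ be the integral of $\cN^\Delta$, and let $Y^\Delta$ be its rebate path. At time $t=(k-1+v)\Delta$, with $0<v\le1$, put
\[
\kappa_t=\frac{1-r_k}{\Delta\,(1-(1-r_k)v)} .
\]
On each path this is bounded and bounded away from zero on $(0,K\Delta]$. For $t\in T_k$,
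\[
S^\Delta_t+\frac{\cN^\Delta_t}{\kappa_t}=s_{k-1}+\frac{u_k}{1-r_k},\qquad
\exp\Big(-\int_t^{k\Delta}\kappa\Big)=\frac{r_k}{1-(1-r_k)v}.
\]
The square of the last expression has integral $r_k$ over $v\in(0,1)$. Integrating \eqref{Z} over $T_k$ for the path $S^\Delta$ therefore gives \eqref{z}. By Lemma \ref{greedy}, which is a pathwise statement,
\[
z_k\le(Y^\Delta_{k\Delta})^2\le s_k^2 .
\]

Now take an approximating sequence whose costs converge to $c$. Along a subsequence, $\cN^\Delta\to\cN$ in $L^2_{\mathrm{loc}}$ almost surely. Then $S^\Delta\to S$ locally uniformly, and \eqref{stab} shows that $((Y^\Delta)^2-Y^2)^+\to0$ locally uniformly. So $s_j^2-\frac12z_j$ is nonnegative and has lower limit at least $S_t^2-\frac12Y_t^2$. Fatou's lemma in \eqref{dcost2} gives $c\ge\Cm$.

For the converse, fix $\kappa\in\cK$. Take $\Delta\le1$ and $K=\lceil\Delta^{-2}\rceil$, and let $\cP_k$ be the information available at time $k\Delta$ in the continuous model. For $k<K$ put
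\[
m_k=\int_{T_k}\cN_t\,dt,\qquad r_k=\exp\Big(-\int_{T_k}\kappa_t\,dt\Big),
\]
and put $m_K=0$ and $r_K=1/(N-1)$. Apply Proposition \ref{select}, with surprises equal to $\epsilon$ times independent standard normals. The coefficients $r_k$, $H_k$ and $h_{kj}$ do not depend on $\epsilon$. As $\epsilon\to0$, the interpolated flow and the cost therefore converge to the values obtained by setting $u_k=m_k$. It suffices to show that these values converge to $\cN$ and $C(\kappa)$ as $\Delta\to0$, and then to choose $\epsilon$ small enough for each $\Delta$.

With $u_k=m_k$, the flow $\cN^\Delta$ consists of local averages of $\cN$, truncated at time $(K-1)\Delta\to\infty$. These operators are uniformly bounded on $L^2(e^{-\rho t}dt)$ and converge strongly to the identity. So $\cN^\Delta\to\cN$ in that space almost surely, and $\|\cN^\Delta-\cN\|\to0$. For $j<K$, \eqref{z} gives
\[
z_j=-2\sum_{k\le j}\exp\Big(-2\int_{k\Delta}^{j\Delta}\kappa\Big)\Big(r_km_ks_{k-1}+\frac{r_k}{1-r_k}m_k^2\Big).
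\]
For $k<K$ we have $\Delta r_k/(1-r_k)\le1/\inf\kappa$. The corresponding step function converges almost everywhere to $1/\kappa$ by Lebesgue's differentiation theorem. Also $(\cN^\Delta)^2\to\cN^2$ in $L^1_{\mathrm{loc}}$. Hence $z_j\to Z^\kappa_t$ and $s_j\to S_t$ for every $t$, almost surely. The estimates
\[
\frac{m_k^2}\Delta\le\int_{T_k}\cN^2,\qquad |m_ks_{k-1}|\le\int_{T_k}\big(|S\cN|+\cN^2\big),\qquad s_j^2\le2\int_0^t|S\cN|
\]
bound $s_j^2+|z_j|$ by a constant multiple of $\int_0^t(S^2+\cN^2)$. This also holds for $j=K$, since $m_K=0$. The bound is integrable against $e^{-\rho t}dt\,d\mathbb P$, so \eqref{dcost2} converges to $C(\kappa)$.

By Theorem \ref{main}, every $c>\Cm$ is therefore a limit. A diagonal sequence gives $c=\Cm$.
\end{proof}

In this construction the bulk $m_k$ of each order is public before the auction, just as the current rate is public in continuous time. If $\cN$ is deterministic, then the controls $\kappa^i$ are deterministic, and so every cost in $(\Cm,\infty)$ is reached by a deterministic $\kappa$. The approximating games then have Gaussian orders and need no public signals.

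\section{Equilibrium Analysis}

\subsection{Price Analysis}

The price \eqref{price} has three components. The term $-\frac gNI^*S$ is the competitive price. The term $-\ell\cN/N$ is a markup on the current order, and it always works against the liquidity traders. The term $-I^*(H\cN)/N$ is the effect of future markups on today's bids. If the liquidity traders are expected to buy, it raises the price at which they can sell now.

Consider the flow of \cite{Si},
\begin{equation}\label{singh}
\cN_t=-\phi(S_t-\tilde S_t),\qquad d\tilde S_t=-\psi\tilde S_t\,dt+\sigma\,dB_t,
\end{equation}
where $B$ is a Brownian motion, $\phi,\psi,\sigma>0$, $S_0=0$ and $\tilde S_0$ is a constant. The drift of $\cN$ is $-(\phi+\psi)\cN-\phi\psi S$. With $\beta=(\rho+\phi)(\rho+\psi)$, it follows that
\[
I^*S=\frac{(\rho+\phi+\psi)S+\cN}\beta,\qquad I^*\cN=\frac{\rho\cN-\phi\psi S}\beta .
\]
So every constant $\kappa$ gives a price $p=-\Gamma S-\Lambda\cN$, with
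\[
\Gamma=\frac g{N\beta}\Big(\rho+\phi+\psi-\frac{\phi\psi}{\rho+2\kappa}\Big),\qquad
\Lambda=\frac g{N(\rho+2\kappa)}\Big(\frac1\kappa+\frac{2(\rho+\kappa)}\beta\Big).
\]
The intercept $\xi$ is free of $\cN$ exactly when $\Lambda=\lambda/N$, that is, when $2\kappa(\rho+\kappa)=(N-2)\beta$. For $N\ge3$ this recovers the price in \cite[Theorem 3.5]{Si}, where $\rho+2\kappa$ is denoted by $\delta$.\footnote{This value of $\kappa$ equals the ratio $-a/\lambda$ obtained in Singh's proof. The formula for $\kappa$ printed in his theorem has a factor $\rho$ in place of $\rho+\phi$.} By \eqref{const}, this equilibrium and every other one with constant $\kappa$ costs more than perfect competition. The conclusion changes when liquidity can vary, and the change is not an effect of the initial condition.

\begin{prop}
For the flow \eqref{singh}, $\Cm<\Cc$ for all parameter values. Moreover $\limsup_{\rho\to0}\Cm/\Cc<1$ when the other parameters are fixed.
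\end{prop}

\begin{proof}
Since $4Y|\cN|\le2Y^2+2\cN^2$, \eqref{Y} implies for every $h>0$ that
\[
Y_{t+h}^2\ge\Big(-2\int_t^{t+h}e^{-2(t+h-s)}(\cN_s^2+S_s\cN_s)\,ds\Big)^+ .
\]
The pair $(S,\cN)$ solves a stable linear equation, so its difference from the stationary solution tends to zero in mean square. Under the stationary law, $S_t$ and $\cN_t$ are independent nondegenerate normals. Hence $\cN_t^2+S_t\cN_t<0$ with positive probability. By path continuity, the right side above has positive stationary mean for some $h$. Thus $\liminf_{t\to\infty}\E Y_t^2>0$, while $\E S_t^2$ is bounded. Neither $S$ nor $Y$ depends on $\rho$, so both claims follow from Theorem \ref{main}.
\end{proof}

\subsection{Inventory Analysis}

The nearly cheapest equilibria in Lemma \ref{greedy} are truncated versions of the rule
\[
\kappa_t=|\cN_t|/Y_t .
\]
While the book is first being built we have $Y=0$, so inventories are shared almost at once and the market is very deep. When the book starts to shrink, $Y$ becomes positive and the market thins. The rule does not involve $N$, $g$, $\rho$ or the law of the flow. For a single round trip it is explicit.

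\begin{prop}\label{trip}
Suppose a path $S$ is nondecreasing until it reaches a peak $M>0$, and is nonincreasing and nonnegative afterwards. Then $Y=0$ up to the peak. After the peak,
\[
S=M(1+\tau)e^{-\tau},\qquad Y=M\tau e^{-\tau},
\]
where the first equation defines $\tau\in[0,\infty]$.
\end{prop}

\begin{proof}
Before the peak $S\cN\ge0$, so $Y=0$ satisfies \eqref{Y}. After it, the formulas give $dS=-Y\,d\tau$ and $dY=(S-2Y)\,d\tau$. So $Y^2$ is a continuously differentiable function of $S\in[0,M]$ with derivative $4Y-2S$. Since $\cN\le0$, this is \eqref{Y} with equality.
\end{proof}

If every market maker starts flat, their total payoff is $C-\frac12\Cc$. It equals $\frac g{2N}\|S\|^2$ under perfect competition, and its infimum over linear symmetric equilibria is $\frac g{2N}(\|S\|^2-\|Y\|^2)$.

For example, suppose the liquidity traders sell $M$ shares at a constant rate and then immediately buy them back at the same rate. Then
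\[
\int S^2|dS|=\frac23M^3,\qquad\int Y^2|dS|=M^3\int_0^\infty\tau^3e^{-3\tau}d\tau=\frac2{27}M^3 .
\]
As $\rho\to0$ we get $\Cm/\Cc\to17/18$, and the market makers can lose up to one ninth of their competitive surplus. An unwind that is spread over many time scales can remove almost all of it.

\begin{prop}\label{half}
For any $N\ge2$ and $\rho,g>0$, the infimum of $\Cm/\Cc$ over nonzero flows in $\bL$ is $\frac12$. It is approached by deterministic flows.
\end{prop}

\begin{proof}
The lower bound is in Theorem \ref{main}. Let $S_t=t\epsilon^{-3/2}$ for $t\le\epsilon$, and $S_t=t^{-1/2}$ for $t\ge\epsilon$. Then $\cN\in\bL$, and $\|S\|^2\sim\log(1/\epsilon)$ as $\epsilon\to0$. For $t\ge\epsilon$, Proposition \ref{trip} gives $(1+\tau)e^{-\tau}=\sqrt{\epsilon/t}$, so $\tau\ge\frac12\log(t/\epsilon)$. Therefore
\[
S_t^2-Y_t^2=\frac{1+2\tau}{(1+\tau)^2}S_t^2\le\frac2{t\,(1+\frac12\log(t/\epsilon))}.
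\]
Since $\int_0^\epsilon S_t^2\,dt=\frac13$, we obtain $\|S\|^2-\|Y\|^2=O(\log\log(1/\epsilon))$. Hence $\|Y\|^2/\|S\|^2\to1$.
\end{proof}

\section{Conclusion}

In a single auction, the competitive cost bounds the cost of every symmetric affine equilibrium from below. In Singh's dynamic model with public order flow, that bound holds for all linear symmetric equilibria only when the market makers' book never shrinks. The sharp bound subtracts a rebate that can be read off the path of the book, and the rebate can approach half of the competitive cost. With three or more market makers, the same bound is sharp for limits of unique equilibria of finite games with moving average flows. A markup on every trade therefore does not imply that customers pay more in total than they would under perfect competition.

\end{document}
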